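# Pilot Deflation Algorithms for Block Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two step sampling algorithm for block matrix multiplication draws a pilot sample of outer products, uses it to choose the sampling block sizes, and then discards it. We ask how much of the error the pilot can remove if its columns and rows are projected out of the factors instead. One pilot draw per block already gives a mean squared error no larger than the A-optimal one, on every input and without any block product. An adaptively drawn pilot comes within a factor $1+\varepsilon$ of the best deflation by subspaces of total dimension $r$ after $O(r/\varepsilon+\min\{r\log\log 2\kappa,\,r^2\})$ draws, where $\kappa$ is the factor gained by that deflation. Examples show that none of the three terms can be lowered in order. Moreover, this pilot needs exactly $r+\lfloor r^2/4\rfloor$ draws to reach an approximation factor independent of the input, whereas $r$ draws suffice for symmetric products.

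## 1. Introduction

Sampling is a standard way to approximate the product of $M\in\mathbb R^{m\times n}$ and $N\in\mathbb R^{n\times p}$ when $n$ is large. The idea goes back to Cohen and Lewis [1]. Write $a_i=M^{(i)}$ for the $i$-th column of $M$ and $b_i^T=N_{(i)}$ for the $i$-th row of $N$. Drineas, Kannan and Mahoney [2] draw $c$ of the outer products $a_ib_i^T$ with the probabilities
$$
p_i=\frac{\|a_i\|_2\|b_i\|_2}{W},\qquad W=\sum_{i=1}^n\|a_i\|_2\|b_i\|_2, \tag{1}
$$
and obtain an unbiased estimate whose mean squared Frobenius error is at most $W^2/c$.

Now let $M=[M^1\ \cdots\ M^K]$ and $N^T=[N_1^T\ \cdots\ N_K^T]$, where the $k$-th block has index set $I_k$ of size $n_k$. Wu [3] and Charalambides et al. [4] sample whole blocks, while Niu and Li [5] sample $c_k$ outer products inside the $k$-th block. Put
$$
W_k=\sum_{i\in I_k}\|a_i\|_2\|b_i\|_2,\qquad \theta_k=1-\frac{\|M^kN_k\|_F^2}{W_k^2}\in[0,1],
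$$
where blocks with $W_k=0$ are discarded. The A-optimal design of [5] has $c_k\propto\sqrt{\theta_k}\,W_k$ and mean squared error
$$
\frac1c\Big(\sum_{k=1}^K\sqrt{\theta_k}\,W_k\Big)^2. \tag{2}
$$
Since $\theta_k$ involves the unknown block product, their two step algorithm estimates it from a pilot sample of $c_0$ outer products. However large the pilot is, this use of it cannot take the error below (2).

Another way to reduce the error is deflation, that is, computing a low-rank part exactly. It underlies the Hutch++ trace estimator [6]. For products, Kar et al. [7] truncate decompositions of the two factors separately, and Uhlmann [8] combines the exact action of the product on given subspaces with an unbiased estimate of the rest. To our knowledge, no existing method is guaranteed to compete with the subspaces that are best for the subsequent sampling.

For a single matrix, good subspaces can be found by sampling columns adaptively according to their residual norms. This was studied by Deshpande and Vempala [9], by Deshpande and Varadarajan [10] for sums of powers of distances, and by Chen et al. [11] as randomly pivoted Cholesky. Sharper analyses were recently given by Epperly [12] and by Divan and Gilles [13]. The results of [9, 11, 12, 13] correspond to $N=M^T$, where the benchmark is a sum of eigenvalues. For general $M$ and $N$, the benchmark is a sum of products of distances to two subspaces. A term can then be made small from either side, and the spectra of the factors do not determine the optimum.

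Here we ask how much of the error a pilot sample can remove when it is used for deflation. We show that one draw per block is enough to match or beat (2), and that an adaptive pilot competes with every choice of subspaces. We also find the exact number of draws from which its approximation factor is bounded. This number is quadratic in the dimension of the competing subspaces, in contrast with the symmetric case.

Section 2 describes the deflated sampling algorithm and the optimal deflation criterion. Section 3 presents two pilot schemes with their error bounds. Section 4 contains the matching examples, and Section 5 concludes. One proof is deferred to Appendix A.

## 2. Randomized Algorithm and Optimal Deflation Criterion

Let $\Pi_P$ denote the orthogonal projector onto a subspace $P$. Given subspaces $P_k\subseteq\mathbb R^m$ and $Q_k\subseteq\mathbb R^p$, put $\bar M^k=(I-\Pi_{P_k})M^k$ and $\bar N_k=N_k(I-\Pi_{Q_k})$. Then
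$$
MN=F+\bar M\bar N,\qquad F=\sum_{k=1}^K\big(\Pi_{P_k}M^kN_k+\bar M^kN_k\Pi_{Q_k}\big). \tag{3}
$$
Each dimension of $P_k$ or $Q_k$ contributes one rank-one term to $F$, which costs two matrix–vector products within the block. Only $\bar M\bar N$ has to be sampled.

> **Algorithm 1. Deflated Sampling Algorithm**
>
> **Input:** $M$, $N$, subspaces $\{P_k,Q_k\}_{k=1}^K$, and $c\in\mathbb Z^+$. **Output:** an estimate $Z$ of $MN$.
>
> 1. Form $\bar M$, $\bar N$ and $F$ as in (3).
> 2. Set $\phi_i=\|\bar M^{(i)}\|_2\|\bar N_{(i)}\|_2$ and $\Phi=\sum_i\phi_i$. If $\Phi=0$, return $Z=F$.
> 3. Draw $j_1,\dots,j_c$ independently with $\Pr(j_t=i)=\phi_i/\Phi$.
> 4. Return $Z=F+\frac{\Phi}{c}\sum_{t=1}^c\bar M^{(j_t)}\bar N_{(j_t)}/\phi_{j_t}$.

The error is governed by the *residual weight*
$$
\Phi=\Phi(P,Q)=\sum_{k=1}^K\sum_{i\in I_k}\operatorname{dist}(a_i,P_k)\operatorname{dist}(b_i,Q_k).
$$
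The next lemma is the analysis of [2] applied to the residual.

**Lemma 1.** *Algorithm 1 satisfies $\mathrm E Z=MN$ and*
$$
\mathrm E\|MN-Z\|_F^2=\frac{\Phi^2-\|\bar M\bar N\|_F^2}{c}\le\frac{\Phi^2}{c}.
$$
*For $\delta\in(0,1)$, we have $\|MN-Z\|_F\le\big(1+\sqrt{2\ln(1/\delta)}\big)\Phi/\sqrt c$ with probability at least $1-\delta$.*

**Proof.** The matrix $Z-F$ is the mean of $c$ independent matrices with expectation $\bar M\bar N$ and Frobenius norm $\Phi$. This gives the first two claims. Changing one draw changes $\|MN-Z\|_F$ by at most $2\Phi/c$. By the bounded differences inequality [15], this norm exceeds its mean by more than $x$ with probability at most $\exp(-cx^2/(2\Phi^2))$. Its mean is at most $\Phi/\sqrt c$. ∎

We therefore define the *optimal deflation criterion*
$$
\tau_r=\min\Big\{\Phi(P,Q):\ \sum_{k=1}^K(\dim P_k+\dim Q_k)\le r\Big\}. \tag{4}
$$
The minimum chooses the subspaces, and also the division of the $r$ dimensions among the blocks and between the two factors. To compare it with familiar quantities, let $t_\rho(X)$ be the Frobenius error of a best rank-$\rho$ approximation of $X$, and let $\sigma_j(X)$ be the $j$-th singular value.

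**Theorem 2.** *(a) Taking the infimum over positive diagonal matrices $D_k$ and ranks with $\sum_k(\rho_k+\rho_k')\le r$, we have*
$$
\tau_r=\inf\sum_{k=1}^K t_{\rho_k}(M^kD_k)\;t_{\rho'_k}(D_k^{-1}N_k).
$$
*(b) For $1\le\rho\le\min\{m,p\}$,*
$$
\tau_{2\rho K}\le\sum_{k=1}^K\Big(W_k-\sum_{j\le\rho}\sigma_j(M^kN_k)\Big).
$$
*In particular, $\tau_{2K}\le\sum_k\theta_kW_k$.*

**Proof.** (a) Fix subspaces in one block, and put $\delta_i=\operatorname{dist}(a_i,P_k)$ and $\eta_i=\operatorname{dist}(b_i,Q_k)$. For positive numbers $s_i$, the Cauchy–Schwarz inequality gives
$$
\sum_i\delta_i\eta_i\le\Big(\sum_i s_i^2\delta_i^2\Big)^{1/2}\Big(\sum_i s_i^{-2}\eta_i^2\Big)^{1/2}.
$$
Equality is approached by taking $s_i^2=(\eta_i+x)/(\delta_i+x)$ with $x\downarrow0$. Set $D_k=\operatorname{diag}(s_i)$ and interchange the infima over $D_k$ and the subspaces.

(b) Let $P_k$ and $Q_k$ be spanned by the first $\rho$ left and right singular vectors of $M^kN_k$. The Cauchy–Schwarz inequality in $\mathbb R^2$ gives
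$$
\delta_i\eta_i\le\|a_i\|_2\|b_i\|_2-\|\Pi_{P_k}a_i\|_2\|\Pi_{Q_k}b_i\|_2.
$$
The subtracted terms sum to at least the nuclear norm of $\Pi_{P_k}M^kN_k\Pi_{Q_k}$, which is $\sum_{j\le\rho}\sigma_j$. Finally, $\|M^kN_k\|_F^2\le\sigma_1\sum_j\sigma_j\le\sigma_1W_k$, so $W_k-\sigma_1\le\theta_kW_k$. ∎

**Remark 1.** Part (b) also applies to the residual of any deflation of total dimension $r$. Hence $\tau_{r+2K}^2/c$ is at most the exact error of every method that deflates $r$ dimensions and then uses the A-optimal design of [5].

**Remark 2.** Truncating the singular value decompositions of the factors does not approximate $\tau_r$, even if all columns and rows have norm one. Let $K=1$, $m=p\ge2$ and $u=m^{-1/2}(1,\dots,1)^T$. For each coordinate vector $e_j$, take $j$ copies of each of the pairs $(a,b)=(u,e_j)$ and $(e_j,u)$. Then $\tau_2=0$, and
$$
MM^T=N^TN=\operatorname{diag}(1,\dots,m)+\tbinom{m+1}2uu^T.
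$$
An invariant subspace of this matrix that contains $u$ is invariant under the diagonal part, so it is all of $\mathbb R^m$. Thus truncation at any ranks below $m$ leaves $\Phi>0$.

## 3. Approximation of the Optimal Criterion

In this section the subspaces are spanned by the columns and rows of a pilot sample. Expectations are taken over both the pilot and the main sample. By Lemma 1, all the resulting estimates are unbiased.

### 3.1. Approximation with One Draw per Block

**Theorem 3.** *Independently in each block, draw one index $j\in I_k$ with probability $\|a_j\|_2\|b_j\|_2/W_k$, and set $P_k=\operatorname{span}(a_j)$ and $Q_k=\operatorname{span}(b_j)$. Then Algorithm 1 satisfies*
$$
\mathrm E\|MN-Z\|_F^2\le\frac1c\Big(\sum_k\theta_kW_k^2+\sum_{k\ne l}\theta_k\theta_lW_kW_l\Big)\le\frac1c\Big(\sum_k\sqrt{\theta_k}\,W_k\Big)^2 .
$$

**Proof.** Discard zero outer products and put $w_i=\|a_i\|_2\|b_i\|_2$. Let $x_{ij}$ be the cosine of the angle between $a_i$ and $a_j$, and let $y_{ij}$ be that between $b_i$ and $b_j$. The residual weight of block $k$ is
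$$
R_k=\sum_{i\in I_k}w_i\sqrt{(1-x_{ij}^2)(1-y_{ij}^2)}\le\sum_{i\in I_k}w_i(1-x_{ij}y_{ij}).
$$
Since $\sum_{i,j\in I_k}w_iw_jx_{ij}y_{ij}=\|M^kN_k\|_F^2$, we obtain $\mathrm ER_k\le\theta_kW_k$. Also $R_k\le W_k$, so $\mathrm ER_k^2\le\theta_kW_k^2$. Expand $\mathrm E(\sum_kR_k)^2$ using independence, and apply Lemma 1. ∎

**Remark 3.** The comparison with (2) is at equal $c$. The price is $O(n(m+p))$ operations, the same order as for the probabilities (1), together with $2K$ additional rank-one terms. For $K$ blocks with common values of $W_k$ and $\theta_k=\theta$, the error (2) is multiplied by at most $\theta+(1-\theta)/K$.

### 3.2. Approximation with an Adaptive Pilot

To compete with (4), we draw each pilot index from the current residual.

> **Algorithm 2. Two Step Algorithm with Pilot Deflation**
>
> **Input:** $M$, $N$, the blocks, and $c_0,c\in\mathbb Z^+$. **Output:** an estimate $Z$ of $MN$.
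>
> **Step 1.** Set $\bar M=M$, $\bar N=N$ and $F=0$. Repeat the following $c_0$ times, stopping early if the residual weight is zero.
>
> 1. Draw $i\in\{1,\dots,n\}$ with probability proportional to $\|\bar M^{(i)}\|_2\|\bar N_{(i)}\|_2$. Let $k$ be its block, and let $u$ and $v$ be the unit vectors along $\bar M^{(i)}$ and $\bar N_{(i)}^T$.
> 2. Set $F\leftarrow F+u\big((u^T\bar M^k)\bar N_k\big)$, and then $\bar M^k\leftarrow\bar M^k-u(u^T\bar M^k)$.
> 3. Set $F\leftarrow F+\big(\bar M^k(\bar N_kv)\big)v^T$, and then $\bar N_k\leftarrow\bar N_k-(\bar N_kv)v^T$.
>
> **Step 2.** Carry out lines 2–4 of Algorithm 1.

A pilot draw touches only one block. If the weights are kept in a binary tree and the blocks have equal sizes, the total cost is
$$
O\big((1+c_0/K)\,n(m+p)+(c_0+c)(mp+\log n)\big). \tag{5}
$$

For the analysis, place the different blocks in mutually orthogonal copies of $\mathbb R^m$ and $\mathbb R^p$. The pilot then acts as if there were a single block. Fix $r\ge1$, let $P$ and $Q$ be the direct sums of optimal subspaces in (4), and put
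$$
\delta_i=\operatorname{dist}(a_i,P),\qquad\eta_i=\operatorname{dist}(b_i,Q),\qquad\tau=\tau_r=\sum_i\delta_i\eta_i.
$$
For an index set $S$, let $U_S=\operatorname{span}\{a_j:j\in S\}$ and $V_S=\operatorname{span}\{b_j:j\in S\}$, and define
$$
\phi_i(S)=\operatorname{dist}(a_i,U_S)\operatorname{dist}(b_i,V_S),\qquad\Phi(S)=\sum_i\phi_i(S).
$$
Denote the pilot indices by $i_0,i_1,\dots$, and put $S_t=\{i_0,\dots,i_{t-1}\}$ and $\Phi_t=\Phi(S_t)$. Given the history $\mathcal F_t$ of the first $t$ draws, $i_t=i$ with probability $\phi_i(S_t)/\Phi_t$. We have $W=\Phi_0\ge\Phi_1\ge\cdots$, with $\Phi_t=0$ after an early stop. For $q>0$ we write $\|X\|_{L^q}=(\mathrm E|X|^q)^{1/q}$.

Two lemmas are needed. The first replaces the eigenvalue estimates available in the symmetric case.

**Lemma 4.** *If both $(a_i)_{i\in T}$ and $(b_i)_{i\in T}$ are linearly independent, then*
$$
\sum_{i\in T}\frac{\delta_i\eta_i}{\phi_i(T\setminus\{i\})}\ge|T|-r.
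$$

**Proof.** Put $x_i=\delta_i/\operatorname{dist}(a_i,U_{T\setminus\{i\}})$ and $y_i=\eta_i/\operatorname{dist}(b_i,V_{T\setminus\{i\}})$. Let $J=\{i\in T:x_i<1\}$, and let $(a_i^*)_{i\in J}$ be the basis of $U_J$ dual to $(a_i)_{i\in J}$. Then $\sum_{i\in J}a_i(a_i^*)^T=\Pi_{U_J}$ and
$$
\|a_i^*\|_2=\frac1{\operatorname{dist}(a_i,U_{J\setminus\{i\}})}\le\frac1{\operatorname{dist}(a_i,U_{T\setminus\{i\}})}.
$$
Therefore
$$
\sum_{i\in J}x_i\ge\sum_{i\in J}\langle a_i^*,(I-\Pi_P)a_i\rangle=\operatorname{tr}\big((I-\Pi_P)\Pi_{U_J}\big)\ge|J|-\dim P.
$$
In other words, $\sum_{i\in T}(1-x_i)_+\le\dim P$. Likewise $\sum_{i\in T}(1-y_i)_+\le\dim Q$. It remains to sum the inequalities
$$
x_iy_i\ge\min\{x_i,1\}\min\{y_i,1\}\ge1-(1-x_i)_+-(1-y_i)_+ .\qquad∎
$$

The second lemma says that a run of draws roughly takes the square root of $\Phi_t/\tau$. The volume identity (6) in its proof follows the approach of [9, 12, 13].

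**Lemma 5.** *For integers $t\ge0$ and $h\ge r$, and for $0<q\le2h$,*
$$
\|\Phi_{t+2h}\|_{L^q}\le2^{r/h}\big(\tau\,\|\Phi_t\|_{L^{q/2}}\big)^{1/2}.
$$
*If $\tau=0$, then $\Phi_r=0$ almost surely.*

**Proof.** Let $f(T)$ be the product of the $|T|$-dimensional volumes of the parallelepipeds spanned by $(a_i)_{i\in T}$ and by $(b_i)_{i\in T}$, with $f(\emptyset)=1$. For $i\notin S$ we have $f(S\cup\{i\})=f(S)\phi_i(S)$. Hence each ordering of a $j$-set $T$ with $f(T)>0$ occurs as $(i_0,\dots,i_{j-1})$ with probability $f(T)/(\Phi_0\cdots\Phi_{j-1})$, the weights being evaluated along that ordering. On all other outcomes $\Phi_0\cdots\Phi_{j-1}=0$. Thus
$$
g_j:=\mathrm E[\Phi_0\cdots\Phi_{j-1}]=j!\sum_{|T|=j}f(T). \tag{6}
$$
For $|T|=j>r$, Lemma 4 gives $(j-r)f(T)\le\sum_{i\in T}f(T\setminus\{i\})\delta_i\eta_i$, and this is trivial when $f(T)=0$. Summing over $T$ yields
$$
g_j\le\frac j{j-r}\,\tau\,g_{j-1}\qquad(j>r). \tag{7}
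$$
If $\tau=0$, then $\mathrm E\Phi_r^{r+1}\le g_{r+1}=0$. In general $g_h\le W^h$, and
$$
\prod_{j=h+1}^{2h}\frac j{j-r}=\prod_{l=0}^{r-1}\frac{2h-l}{h-l}\le\prod_{l=0}^{r-1}\frac{2r-l}{r-l}=\binom{2r}r\le4^r .
$$
Consequently $\mathrm E\Phi_{2h}^{2h}\le g_{2h}\le4^r(W\tau)^h$.

This argument used only $\dim P+\dim Q\le r$ and $\sum_i\delta_i\eta_i\le\tau$. Given $\mathcal F_t$, the later draws form the same process for the projections of $a_i$ onto $U_{S_t}^\perp$ and of $b_i$ onto $V_{S_t}^\perp$. Projecting $P$ and $Q$ in the same way increases neither their dimensions nor the distances. Hence
$$
\mathrm E[\Phi_{t+2h}^{2h}\mid\mathcal F_t]\le4^r(\Phi_t\tau)^h.
$$
Jensen's inequality gives $\mathrm E[\Phi_{t+2h}^q\mid\mathcal F_t]\le2^{rq/h}(\Phi_t\tau)^{q/2}$, and taking expectations finishes the proof. ∎

Iterating Lemma 5 gives a pilot size that depends on $W/\tau_r$. The next theorem removes this dependence. Put
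$$
d_r=r+\lfloor r^2/4\rfloor .
$$

**Theorem 6.** *For every input, $\mathrm E\Phi_{d_r}\le(9d_r+10)^{d_r+1}\,\tau_r$.*

**Proof.** We attach to the first $d_r+1$ draws a singular matrix whose entries below the diagonal are small, and expand its determinant. The details are in Appendix A. ∎

We can now give the main error bounds. For $\tau_r>0$, put
$$
\Lambda=\log_2\log_2(2W/\tau_r).
$$

**Theorem 7.** *Let $r\ge1$ and $0<\varepsilon\le1$. If $\tau_r=0$ and $c_0\ge r$, then Algorithm 2 returns $MN$ exactly. If $\tau_r>0$ and*
$$
c_0\ge\frac{70r}\varepsilon+\min\big\{2r\Lambda,\ d_r+6r\log_2(r+2)\big\}, \tag{8}
$$
*then $\mathrm E\Phi_{c_0}^2\le(1+\varepsilon)\tau_r^2$, and hence*
$$
\mathrm E\|MN-Z\|_F^2\le(1+\varepsilon)\frac{\tau_r^2}c. \tag{9}
$$
*Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\|MN-Z\|_F^2\le(1+\varepsilon)\Big(\frac2\delta\Big)^{\varepsilon/(10r)}\Big(1+\sqrt{2\ln(2/\delta)}\Big)^2\,\frac{\tau_r^2}c. \tag{10}
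$$

**Proof.** The case $\tau=0$ follows from Lemma 5, so let $\tau>0$. Take $(t_*,A)$ to be either $(0,\,2W/\tau)$ or $(d_r,\,2^{(r+2)^3})$, and define
$$
q=\frac{20r}\varepsilon,\qquad L=\Big\lceil\log_2\frac{10\log_2A}\varepsilon\Big\rceil,\qquad h_j=\max\Big\{r,\Big\lceil\frac q2\Big(\frac23\Big)^j\Big\rceil\Big\}.
$$
Define times backwards by $T_L=t_*$ and $T_j=T_{j+1}+2h_j$ for $0\le j<L$, and put
$$
z_j=\|\Phi_{T_j}/\tau\|_{L^{q/2^j}}.
$$

First, $z_L\le A$. For the first choice this holds because $\Phi_0=W$. For the second choice $q/2^L\le1$, so $z_L\le\mathrm E\Phi_{d_r}/\tau$. This is at most $A$ by Theorem 6, since $d_r+1\le(r+2)^2/4$ and $\log_2(9d_r+10)\le4(r+2)$.

Next, $q/2^j\le2h_j$, so Lemma 5 gives $z_j\le2^{r/h_j}z_{j+1}^{1/2}$. Since $r/h_j\le(\varepsilon/10)(3/2)^j$, we get
$$
\log_2z_0\le\frac\varepsilon{10}\sum_{j\ge0}\Big(\frac34\Big)^j+2^{-L}\log_2A\le\frac\varepsilon2 .
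$$
Thus $z_0^2\le2^\varepsilon\le1+\varepsilon$.

Finally, $h_j\le r+(q/2)(2/3)^j$ and $2+2\log_2(10/\varepsilon)\le10/\varepsilon$. Therefore
$$
T_0\le t_*+2rL+3q\le t_*+\frac{70r}\varepsilon+2r\log_2\log_2A .
$$
By (8), $T_0\le c_0$ for one of the two choices, so $\|\Phi_{c_0}\|_{L^q}^2\le(1+\varepsilon)\tau^2$. As $q\ge2$, this bounds $\mathrm E\Phi_{c_0}^2$, and Lemma 1 gives (9). By Markov's inequality, $\Phi_{c_0}\le(2/\delta)^{1/q}\|\Phi_{c_0}\|_{L^q}$ with probability at least $1-\delta/2$. Combining this with Lemma 1 at level $\delta/2$ gives (10). ∎

**Remark 4.** Algorithm 2 does not use $r$ or $\varepsilon$, so (9) holds simultaneously for all pairs satisfying (8). Taking $r=2K$ and using Theorem 2(b), we get
$$
\mathrm E\|MN-Z\|_F^2\le\frac{1+\varepsilon}c\Big(\sum_k\theta_kW_k\Big)^2 .
$$
Each factor $\sqrt{\theta_k}$ in (2) has been squared. More generally, by (5), competing with an average of $\rho$ dimensions per block costs the equivalent of $O(1+\rho/\varepsilon+\rho\Lambda)$ passes over the data when the blocks have equal sizes.

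**Remark 5.** If $g_s>0$, then $g_{s+1}/g_s$ is the average of $\Phi(S)$ over the $s$-sets with weights $f(S)$. If $g_s=0$, some smaller set has $\Phi(S)=0$. So (7) shows that for $s\ge r$ there is always a set with
$$
|S|\le s,\qquad\Phi(S)\le\frac{s+1}{s+1-r}\,\tau_r.
$$
This is a two-factor analogue of the volume sampling bound of Guruswami and Sinop [14]. The second summand in (8) is thus the price of drawing the pilot sequentially.

## 4. Extremal Examples

We now show that each term in (8) is needed, and that $d_r$ in Theorem 6 cannot be lowered even by one. The statements concern $\Phi$, but they transfer to the actual error. Indeed, append the pair $(a_i,-b_i)$ to the block of each pair $(a_i,b_i)$. This doubles $W$, $\tau_r$ and all residual weights, leaves the law of the pilot subspaces unchanged, and makes $\bar M\bar N=0$. The mean squared error then equals $\mathrm E\Phi_{c_0}^2/c$.

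Let $G$ be a simple bipartite graph whose edges are partitioned into nonempty *induced* matchings $E_1,\dots,E_L$. This means that no edge outside $E_\ell$ has both endpoints covered by $E_\ell$. Regard edges as two-element sets of vertices, and let $E_{L+1}$ consist of all one-element sets. Call the members of $\mathcal E=E_1\cup\dots\cup E_{L+1}$ *items*, and put $\nu=|\mathcal E|$.

Give each item of $E_\ell$ the height $3^{L+1-\ell}$. For a vertex $z$ and $S\subseteq\mathcal E$, let $h_z(S)$ be the total height of the items of $S$ containing $z$. For $z\in e\in E_\ell$, put $h_{e,z}=h_z(E_1\cup\dots\cup E_\ell)$.

Take an orthonormal family with one vector $f_e$ for each item and one vector $w_z$ for each vertex. For $\lambda\ge2$, define a block with one pair per item by
$$
a_e=f_e+\sum_{z\in e,\ z\text{ left}}\lambda^{h_{e,z}}w_z,\qquad b_e=f_e+\sum_{z\in e,\ z\text{ right}}\lambda^{h_{e,z}}w_z. \tag{11}
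$$
Each sum has at most one term. Deflating the vectors $w_z$ on their respective sides uses one dimension per vertex and leaves weight $\nu$.

Call $S$ *ordered* if $E_1\cup\dots\cup E_{\ell-1}\subseteq S\subseteq E_1\cup\dots\cup E_\ell$ for some $\ell$.

**Lemma 8.** *If $S\ne\mathcal E$ is ordered, then $\Phi(S)\ge\lambda/2$, and the next pilot draw from the block keeps the set ordered with probability at least $1-4\nu/\lambda$. If $L\ge1$, then*
$$
\tfrac12\lambda^{2\cdot3^L}\le\Phi(\emptyset)\le2\nu\lambda^{2\cdot3^L}.
$$

**Proof.** Let $e\notin S$ have left vertex $z$. The component of $w_z$ orthogonal to $U_S$ is a multiple of $w_z-\sum_{e'\in S,\,e'\ni z}\lambda^{h_{e',z}}f_{e'}$. Hence
$$
\operatorname{dist}(a_e,U_S)^2=1+\frac{\lambda^{2h_{e,z}}}{1+\sum_{e'\in S,\,e'\ni z}\lambda^{2h_{e',z}}}.
$$
The numbers $h_{e',z}$ in the sum are distinct positive integers. Since $S$ is ordered, the largest of them, if there are any, is $h_z(S)$. So the denominator lies between $\lambda^{2h_z(S)}$ and $2\lambda^{2h_z(S)}$. Also $h_{e,z}\ge h_z(S)+1$. If $e$ has no left vertex, the distance is $1$. The same statements hold on the right, and so
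$$
\tfrac12\lambda^{\gamma(e)}\le\phi_e(S)\le2\lambda^{\gamma(e)},\qquad\gamma(e)=\sum_{z\in e}\big(h_{e,z}-h_z(S)\big)\ge1. \tag{12}
$$
In particular $\Phi(S)\ge\lambda/2$.

Let $\ell$ be the least index with $E_\ell\not\subseteq S$. If $\ell=L+1$, every draw keeps the set ordered. Otherwise put $\omega=3^{L+1-\ell}$. Each item of $E_\ell\setminus S$ has $\gamma(e)=2\omega$. An item of a later class has at most one vertex covered by $E_\ell$, so it has
$$
\gamma(e)\le\omega+2(\omega/3+\omega/9+\dots+1)=2\omega-1 .
$$
By (12), the later classes have total probability at most $4\nu/\lambda$. The same estimates with $S=\emptyset$ give the last claim. ∎

**Theorem 9.** *(a) For each $r\ge1$, there is a constant $C$ with $\mathrm E\Phi_{c_0}\le C\tau_r$ on all inputs if and only if*
$$
c_0\ge r+\lfloor r^2/4\rfloor.
$$

*(b) For all integers $D\ge2$ and $K\ge1$, and $r=K2^D$, there is an input with $3D\le\Lambda\le6D$ on which $\mathrm E\Phi_{c_0}\ge16\tau_r$ whenever $c_0\le r\Lambda/24$.*

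*(c) If $1\le c_0<r/\varepsilon$, there is an input on which $\Phi(S)^2>(1+\varepsilon)\tau_r^2$ for every set $S$ of at most $c_0$ indices, however it is chosen.*

**Proof.** (a) Sufficiency is Theorem 6. For necessity, use (11) with the complete bipartite graph on $\lfloor r/2\rfloor$ and $\lceil r/2\rceil$ vertices, each edge forming its own class. Then $\nu=d_r$ and $\tau_r\le\nu$. If $c_0<\nu$, Lemma 8 gives
$$
\mathrm E\Phi_{c_0}\ge(1-4\nu^2/\lambda)\,\lambda/2,
$$
which tends to infinity with $\lambda$.

(b) Let $G$ be the cube $\{0,1\}^D$. Classify each edge by its direction and by the parity of the sum of its other $D-1$ coordinates. An edge in a different direction changes that parity, so the $L=2D$ classes are induced matchings. Here $\nu=2^D(1+D/2)$, and $8\le\nu\le4^D$. Take $K$ blocks equal to (11), with $\lambda=16\nu^2$. Then $\tau_r\le K\nu$.

A block receives at most $\nu$ draws. By Lemma 8, its set of drawn items stays ordered throughout with probability at least $3/4$. If $c_0\le K\nu/2$, at most $K/2$ blocks have had all their items drawn. So the expected number of blocks that are ordered and not exhausted is at least $K/4$, and
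$$
\mathrm E\Phi_{c_0}\ge K\lambda/8=2K\nu^2\ge16\tau_r .
$$

It remains to estimate $\Lambda$. Let $T$ be the set of all indices. The private coordinates $f_e$ give $\phi_i(T\setminus\{i\})\ge1$, so Lemma 4 yields $\tau_r\ge K\nu-r\ge K\nu/2$. Together with Lemma 8, this gives
$$
\lambda^{9^D}\le 2W/\tau_r\le\lambda^{3\cdot9^D}.
$$
Since $1\le\log_2\lambda\le6D$, we obtain $3D\le\Lambda\le\log_2(18D\cdot9^D)\le6D$. In particular $r\Lambda/24\le rD/4\le K\nu/2$.

(c) Take one block consisting of $r$ groups of $\nu>c_0$ pairs. In group $z$ let $a_i=f_i+\lambda w_z$ and $b_i=f_i$, with all $f_i$ and $w_z$ orthonormal. Then $\tau_r\le r\nu$. If $S$ contains $s_z$ indices of group $z$, the distance computation in Lemma 8 shows that every other index of this group has
$$
\phi_i(S)=\psi(\lambda^{-2}+s_z),\qquad\psi(x)=\sqrt{1+1/x}.
$$
The function $\psi$ is convex and decreasing, so $\Phi(S)\ge(\nu-c_0)\,r\,\psi(\lambda^{-2}+c_0/r)$. As $\nu,\lambda\to\infty$, the square of this bound divided by $(r\nu)^2$ tends to $1+r/c_0>1+\varepsilon$. ∎

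**Remark 6.** Suppose $N=M^T$. Since $\operatorname{dist}(a,P)\operatorname{dist}(a,Q)\ge\operatorname{dist}(a,P+Q)^2$, the number $\tau_r$ is at least the best squared rank-$r$ error for the vectors $a_i$. By [9, Proposition 1], $r$ adaptive draws achieve this error within a factor $(r+1)!$ in expectation. So $\mathrm E\Phi_r\le(r+1)!\,\tau_r$, and the quadratic threshold in Theorem 9(a) arises only when the two factors differ.

## 5. Concluding Remarks

A pilot sample that is used only to choose block sizes can at best reproduce the A-optimal error (2). Used for deflation, it matches or beats that error with one draw per block. Drawn adaptively, it gives an error of at most $(1+\varepsilon)\tau_r^2/c$, and it divides itself among the blocks without any block product being formed. The gain depends on the data, and is small when $\tau_r$ is close to $W$.

The results are theoretical and assume exact arithmetic. The constant $70$ in (8) is not optimized, and Theorem 9(c) shows only that it cannot be less than $1$. The examples establish the order $r\Lambda$ for $\Lambda$ up to order $\log r$, and the order $r^2$ for unrestricted $\Lambda$. We have not determined the exact worst-case order in between.

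## Appendix A. Proof of Theorem 6

By Lemma 5 we may assume $\tau>0$. Put $d=d_r$, $r_1=\dim P$ and $r_2=\dim Q$, so that
$$
r_1+r_2+r_1r_2\le d. \tag{13}
$$
We consider the draws $i_0,\dots,i_d$. The last of them is used only in the analysis.

For $0\le s\le d$ with $\Phi_s>0$, and for $t\le s$, define
$$
\alpha_{ts}=\operatorname{dist}(a_{i_s},U_{S_t}),\quad\beta_{ts}=\operatorname{dist}(b_{i_s},V_{S_t}),\quad x_s=\frac{\delta_{i_s}}{\alpha_{ss}},\quad y_s=\frac{\eta_{i_s}}{\beta_{ss}}.
$$
Note that $\alpha_{ts}\ge\alpha_{ss}>0$ and $\beta_{ts}\ge\beta_{ss}>0$. For $0\le t\le d$, put
$$
\Gamma_{ts}=\begin{cases}\dfrac{\alpha_{ts}\beta_{ts}}{\alpha_{ss}\beta_{ss}},&t<s,\\[2mm] x_sy_s,&t\ge s,\end{cases}
\qquad
\xi_{ts}=\begin{cases}\Gamma_{ts}\Phi_s/\Phi_t,&t<s,\\ \Gamma_{ts}\Phi_s/\tau,&t\ge s.\end{cases}
$$
If $\Phi_s=0$, set $\xi_{ts}=0$.

Each $\xi_{ts}$ is determined by $\mathcal F_{s+1}$. Given $\mathcal F_s$, the index $i_s$ equals $i$ with probability $\phi_i(S_s)/\Phi_s$. Hence $\mathrm E[\Gamma_{ts}\mid\mathcal F_s]$ is at most $\sum_i\phi_i(S_t)/\Phi_s=\Phi_t/\Phi_s$ for $t<s$, and at most $\sum_i\delta_i\eta_i/\Phi_s=\tau/\Phi_s$ for $t\ge s$. In both cases $\mathrm E[\xi_{ts}\mid\mathcal F_s]\le1$. Conditioning successively on $\mathcal F_d,\dots,\mathcal F_0$, we get
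$$
\mathrm E\,\Xi\le(9d+10)^{d+1},\qquad\text{where }\ \Xi=\prod_{s=0}^d\Big(1+9\sum_{t=0}^d\xi_{ts}\Big).
$$

It therefore suffices to prove that $\Phi_d\le\tau\,\Xi$ on every outcome. This is clear if $\Phi_d\le\tau$. So assume $\Phi_d>\tau$, in which case all $d+1$ draws exist. If $x_s>1/2$ and $y_s>1/2$ for some $s$, then $\Phi_d\le\Phi_s\le4\tau\xi_{ss}\le\tau\,\Xi$. Otherwise $\{0,\dots,d\}$ is the disjoint union of
$$
J_1=\{s:x_s\le\tfrac12<y_s\},\quad J_2=\{s:y_s\le\tfrac12<x_s\},\quad J_3=\{s:x_s\le\tfrac12,\ y_s\le\tfrac12\}.
$$
By (13), at least one of the inequalities $|J_1|>r_1$, $|J_2|>r_2$ and $|J_3|>r_1r_2$ holds.

Let $u_t$ and $v_t$ be the unit vectors along $(I-\Pi_{U_{S_t}})a_{i_t}$ and $(I-\Pi_{V_{S_t}})b_{i_t}$. Define square matrices of order $d+1$ by
$$
X_{ts}=\frac{\langle u_t,\Pi_Pa_{i_s}\rangle}{\alpha_{ss}},\qquad Y_{ts}=\frac{\langle v_t,\Pi_Qb_{i_s}\rangle}{\beta_{ss}}.
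$$
Their ranks are at most $r_1$ and $r_2$. Their entrywise product $X\circ Y$ is a submatrix of $X\otimes Y$, so its rank is at most $r_1r_2$.

The inner product $\langle u_t,a_{i_s}\rangle$ is $0$ for $t>s$, equals $\alpha_{ss}$ for $t=s$, and has absolute value at most $\alpha_{ts}$ for $t<s$. Replacing $a_{i_s}$ by $\Pi_Pa_{i_s}$ changes it by at most $\delta_{i_s}$. Thus, whenever $x_s\le1/2$,
$$
|X_{ss}|\ge\frac12,\qquad|X_{ts}|\le\frac32\,\frac{\alpha_{ts}}{\alpha_{ss}}\ \ (t<s),\qquad|X_{ts}|\le x_s\ \ (t>s). \tag{14}
$$
The analogous bounds hold for $Y$ whenever $y_s\le1/2$. There are three cases.

- If $|J_1|>r_1$, take $J=J_1$ and $H=X$. For $s\in J$ we have $x_s\le2x_sy_s$, and $\alpha_{ts}/\alpha_{ss}\le\Gamma_{ts}$ for $t<s$. So (14) gives $|H_{ts}/H_{ss}|\le4\Gamma_{ts}$ for $t\ne s$.
- If $|J_2|>r_2$, take $J=J_2$ and $H=Y$. The same bound holds by symmetry.
- If $|J_3|>r_1r_2$, take $J=J_3$ and $H=X\circ Y$. Multiplying the bounds for $X$ and $Y$ gives $|H_{ts}/H_{ss}|\le9\Gamma_{ts}$ for $s\in J$ and $t\ne s$.

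In each case the principal submatrix of $H$ on $J$ is singular and has nonzero diagonal entries. Expanding its determinant and dividing by the product of those entries, we obtain
$$
1\le\sum_{\pi\ne\mathrm{id}}\ \prod_{s:\,\pi(s)\ne s}9\,\Gamma_{\pi(s)s}, \tag{15}
$$
where $\pi$ ranges over the permutations of $J$. By definition,
$$
\Gamma_{ts}=\xi_{ts}\frac{\Phi_t}{\Phi_s}\ \ (t<s),\qquad\Gamma_{ts}=\xi_{ts}\frac{\Phi_t}{\Phi_s}\cdot\frac\tau{\Phi_t}\ \ (t>s).
$$
In each product in (15), the ratios $\Phi_{\pi(s)}/\Phi_s$ multiply to $1$. Every factor $\tau/\Phi_t$ is at most $\tau/\Phi_d<1$. At least one such factor occurs, because a permutation other than the identity has $\pi(s)>s$ for some $s$. Therefore
$$
\frac{\Phi_d}\tau\le\sum_{\pi\ne\mathrm{id}}\ \prod_{s:\,\pi(s)\ne s}9\,\xi_{\pi(s)s}\le\Xi .
$$
The last inequality holds because distinct permutations give distinct terms in the expansion of $\Xi$. ∎

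## References

[1] E. Cohen, D. D. Lewis, Approximating matrix multiplication for pattern recognition tasks, J. Algorithms 30 (1999) 211–252.

[2] P. Drineas, R. Kannan, M. W. Mahoney, Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication, SIAM J. Comput. 36 (2006) 132–157.

[3] Y. Wu, A note on random sampling for matrix multiplication, arXiv:1811.11237.

[4] N. Charalambides, M. Pilanci, A. Hero, Approximate weighted CR coded matrix multiplication, arXiv:2011.09709.

[5] C. Niu, H. Li, Optimal sampling algorithms for block matrix multiplication, arXiv:2105.04940.

[6] R. A. Meyer, C. Musco, C. Musco, D. P. Woodruff, Hutch++: Optimal stochastic trace estimation, in: Symposium on Simplicity in Algorithms, 2021.

[7] S. Kar, Hariprasad M., Sai Gowri J. N., M. Venkatapathi, Efficient approximations of matrix multiplication using truncated decompositions, arXiv:2504.19308.

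[8] J. Uhlmann, Graded Projection Recursion (GPR): Corrections, obstructions, and conservative approximate matrix multiplication, arXiv:2511.11988.

[9] A. Deshpande, S. Vempala, Adaptive sampling and fast low-rank matrix approximation, in: APPROX–RANDOM, 2006.

[10] A. Deshpande, K. Varadarajan, Sampling-based dimension reduction for subspace approximation, in: ACM Symposium on Theory of Computing, 2007.

[11] Y. Chen, E. N. Epperly, J. A. Tropp, R. J. Webber, Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations, arXiv:2207.06503.

[12] E. N. W. Epperly, A new analysis of the randomly pivoted Cholesky algorithm, arXiv:2608.20633.

[13] R. Divan, M. A. Gilles, Convergence rates of randomly pivoted methods for low-rank approximation, arXiv:2609.06287.

[14] V. Guruswami, A. K. Sinop, Optimal column-based low-rank matrix reconstruction, in: ACM–SIAM Symposium on Discrete Algorithms, 2012.

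[15] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989, 148–188.
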